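# Minimax rates in a single pass for online pairwise learning with Sobolev kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study unregularized online least squares learning in a fixed reproducing kernel Hilbert space that coincides with the Sobolev space $H^s([0,1]^d)$, where $s$ is an integer if $d=1$. The input density is bounded above and below, and the target lies in $H^\beta$ with $0<\beta\le s$. Under the usual step size restriction, neither the online pairwise algorithm OPERA nor pointwise gradient descent can beat the worst-case error $T^{-\beta/s}$ in $T$ updates. This is polynomially slower than the minimax rate for rough targets and for noiseless data. We overcome this barrier by pairing each new example with a nearby earlier one, at distances that increase over time. For $s\le d/2+1$, which includes the Laplace kernel, the last iterate attains the minimax rate in expectation, with a logarithmic loss only when the noise nearly vanishes. For larger $s$ it attains the best rate available to any stable pairwise gradient method with $T$ updates. A variant with several partners attains the minimax rate for every $s$, with or without noise, and with no logarithmic loss. The schedules are tuned to the horizon, the smoothness and the noise level.

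**Keywords:** Pairwise learning; Online learning; Minimax rates; Reproducing kernel Hilbert space

## 1. Introduction

A regression algorithm receives examples $(x_t,y_t)$ drawn independently from a distribution $\rho$ and looks for a function that explains the outputs by the inputs. In pointwise learning, a candidate $g$ is judged on one example at a time, for instance through $(g(x)-y)^2$. In pairwise learning it is judged on two. Ranking, metric learning, AUC maximization and gradient learning are of the second kind. The basic least squares instance is the loss $(g(x)-g(\tilde x)-y+\tilde y)^2$.

Online algorithms make one gradient update per arriving example. For the pairwise least squares loss, Ying and Zhou [1] introduced the Online Pairwise lEaRning Algorithm (OPERA). It works in a reproducing kernel Hilbert space (RKHS) without regularization or projection, and they proved rates up to $T^{-1/3}$, apart from logarithms. Chen and Lei [2] showed by an induction that the iterates are nearly bounded, and obtained rates arbitrarily close to $T^{-1/2}$.

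The question behind this work is whether one update per example can match the best batch estimator. Pairs have been treated as an obstacle to this goal, and pointwise gradient descent as the benchmark. However, the benchmark itself misses the goal. With a fixed kernel, one pass of pointwise gradient descent is suboptimal for rough targets [3,4] and for noiseless data [5].

This paper shows that pairs can remove that limitation, for Sobolev kernels on a cube and input densities bounded above and below. A pair of nearby inputs produces a short gradient, so it tolerates a very large step. We run the pairwise update on close pairs first and then on more and more distant ones, using each example in at most one gradient. For kernels such as the Laplace kernel, the last iterate is minimax optimal, up to a logarithm for nearly noiseless data. For smoother kernels we determine exactly what stable pairwise steps can achieve, and we close the remaining gap by using several partners.

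Two ingredients of [1,2] reappear in new roles. The a priori bound on the norm of the iterates yields our lower bounds. An induction, now over spatial scales, yields our upper bounds.

## 2. Main results

Let $\mathcal X=[0,1]^d$, and let $H^t$ be the space of restrictions to $\mathcal X$ of functions in $H^t(\mathbb R^d)$. Let $G$ be a Mercer kernel on $\mathcal X$ with RKHS $\mathcal H_G$, and put $G_x=G(x,\cdot)$. We write $\rho_{\mathcal X}$ for the input distribution, $\|\cdot\|_\rho$ for the norm of $L^2(\rho_{\mathcal X})$, and $f_\rho(x)=\mathbb E[y\mid x]$. Two assumptions are in force throughout.

**Assumption 1.** $\mathcal H_G=H^s$ with equivalent norms, where $\nu:=s-d/2>0$. If $d=1$, then $s$ is an integer.

**Assumption 2.** The density of $\rho_{\mathcal X}$ takes values in $[a,1/a]$ for some $a\in(0,1]$. Moreover, $\|f_\rho\|_{H^\beta}\le1$ with $0<\beta\le s$, and $\operatorname{Var}(y\mid x)\le\sigma^2$ with $0\le\sigma\le1$.

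The Matérn kernel with parameter $\nu$ has RKHS $H^{\nu+d/2}$, and $\nu=1/2$ gives the Laplace kernel. The density need not be known or continuous. Constants $c,C>0$ may depend on $d,s,\beta,a,G$ and the function $\chi$ below, but never on $T$ or $\sigma$.

The generalization error is $\mathcal E(g)=\mathbb E(g(x)-g(\tilde x)-y+\tilde y)^2$ for two independent examples, so that
$$\mathcal E(g)-\mathcal E(f_\rho)=2\min_{b\in\mathbb R}\|g-f_\rho-b\|_\rho^2 .$$
Every estimator based on $T$ examples has worst-case expected excess error at least a constant times
$$\Big(\frac{\sigma^2}{T}\Big)^{\frac{2\beta}{2\beta+d}}+T^{-\frac{2\beta}{d}}. \tag{2.1}$$
This classical bound is recalled in Section 4.5.

For the pairwise kernel induced by $G$, OPERA [1] starts from zero and iterates
$$g_{t+1}=g_t-\frac{\gamma_t}{t-1}\sum_{j<t}\big(g_t(x_t)-g_t(x_j)-y_t+y_j\big)(G_{x_t}-G_{x_j}). \tag{2.2}$$
Here $\gamma_t\kappa^2\le1$, with $\kappa=\sup_{x,\tilde x}\|G_x-G_{\tilde x}\|_G$. We keep the form of the gradient and change the partners and the step sizes.

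**Tags.** Fix $\chi\in C^\infty(\mathbb R)$ that is positive on $(-1,1)$, vanishes elsewhere, and satisfies $\sum_{i\in\mathbb Z}\chi(\cdot-i)=1$. For $r\in\{1,\frac12,\frac14,\dots\}$ and a grid point $v\in r\mathbb Z^d\cap\mathcal X$, put
$$\varphi_v(x)=\prod_{l=1}^d\chi\big((x^{(l)}-v^{(l)})/r\big).$$
These functions sum to one on $\mathcal X$. At scale $r$, an example $(x,y)$ receives the *tag* $v$ with probability $\varphi_v(x)$, using fresh randomness. Examples with the same tag are within distance $2\sqrt d\,r$. The tag $v$ has probability $\pi_v=\int\varphi_v\,d\rho_{\mathcal X}\asymp r^d$.

**Schedule.** Let $h=2^{-J}$ and $p=2s/d$, and let $\eta>0$ and $\theta\in(0,1/20]$ be constants. The algorithms run through stages $k=0,\dots,J$ with
$$r_k=2^kh,\qquad \delta_k=2^{-k/3},\qquad n_k=\lfloor\theta T\delta_k\rfloor,\qquad \bar\gamma_k=\frac{\eta}{T\delta_k^2r_k^{2s}} .$$
Stage $k$ uses tags at scale $r_k$ and the step sizes
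$$\gamma_{k,t}=\bar\gamma_k\Big(\frac{n_k+1-t}{n_k}\Big)^p,\qquad t=1,\dots,n_k .$$

**Algorithm 1 (one partner).** Set $\theta=1/20$ and $g=0$. In stage $k$, store the next $3n_k$ examples as *anchors*. Then, for $t=1,\dots,n_k$, receive an example $(x,y)$, take the earliest unused anchor $(\tilde x,\tilde y)$ of this stage with the same tag, and set
$$g\leftarrow g-\gamma_{k,t}\big(g(x)-g(\tilde x)-y+\tilde y\big)(G_x-G_{\tilde x}). \tag{2.3}$$
If no such anchor exists, stop and return $\hat g=0$. Otherwise return the last iterate $\hat g$ of stage $J$.

Since $\sum_k\delta_k<5$, at most $T$ examples are read. The following theorem is proved in Section 4.3.

**Theorem 1.** *Under Assumptions 1 and 2, there are constants $\eta,B,T_0,C$ with the following property. Let $T\ge T_0$, and let $h$ be the smallest power of two not less than*
$$\max\Big\{(\sigma^2/T)^{\frac1{2\beta+d}},\ (B\log T/T)^{\frac1d},\ T^{-\frac1{2s-2}}\Big\},$$
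*where the last entry is omitted if $s=1$. Then Algorithm 1 satisfies*
$$\mathbb E\,\mathcal E(\hat g)-\mathcal E(f_\rho)\le C\Big(\frac{\sigma^2}{T}\Big)^{\frac{2\beta}{2\beta+d}}+C\begin{cases}(\log T/T)^{2\beta/d},& s\le d/2+1,\\ T^{-\beta/(s-1)},& s>d/2+1.\end{cases}$$

For $s\le d/2+1$, this matches (2.1) whenever $\sigma^2\ge T^{-2\beta/d}(\log T)^{1+2\beta/d}$. In particular it does so for every fixed $\sigma>0$.

A difference of two values cancels constants. For smoother kernels we combine several differences so as to cancel polynomials. Let $\mathcal P_m$ be the polynomials of degree less than $m$. Let $\mathbf p_v(x)$ be the vector of monomials of degree less than $\lfloor s\rfloor$ in $(x-v)/r$. By Assumption 2 and scaling, there is a constant $c_0>0$ such that $\mathbb E[\mathbf p_v(x)\mathbf p_v(x)^\top\mid\text{tag }v]\succeq2c_0I$ for all $r$ and $v$.

Suppose that the anchors with tag $v$ are $(x_j,y_j)$, $j=1,\dots,N_v$. Call $v$ *good* if $N_v\ge1$ and
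$$M_v:=\frac1{N_v}\sum_j\mathbf p_v(x_j)\mathbf p_v(x_j)^\top\succeq c_0I .$$
For a good tag, define $\alpha_j(x)=N_v^{-1}\mathbf p_v(x)^\top M_v^{-1}\mathbf p_v(x_j)$. On the support of $\varphi_v$ these weights satisfy
$$\sum_j|\alpha_j(x)|\le C,\qquad \sum_j\alpha_j(x)P(x_j)=P(x)\quad\text{for all }P\in\mathcal P_{\lfloor s\rfloor}. \tag{2.4}$$

**Algorithm 2 (several partners).** Draw independent Poisson variables with means $T\delta_k/20$, $k=0,\dots,J$, conditioned on their sum being at most $T/2$. These are the numbers of anchors stored at the beginning of the stages. Start from $g=0$. In stage $k$, after storing the anchors, receive $n_k$ examples. If the $t$th of them, $(x,y)$, has a good tag, then with probability $1/3$ set
$$g\leftarrow g-\gamma_{k,t}\Big[(\langle g,\xi\rangle_G-b)\,\xi+r_k^{2s}(g(x)-y)G_x\Big], \tag{2.5}$$
where
$$\xi=\sum_j\alpha_j(x)(G_x-G_{x_j}),\qquad b=\sum_j\alpha_j(x)(y-y_j).$$
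In all other cases leave $g$ unchanged. Return the last iterate $\hat g$.

The small pointwise term in (2.5) controls global polynomials, which $\xi$ does not detect. The Poisson counts and the random skipping serve to remove the logarithm. The next theorem is proved in Section 4.4.

**Theorem 2.** *Under Assumptions 1 and 2, there are constants $\eta,\theta,B,T_0,C$ with the following property. Let $T\ge T_0$, and let $h$ be the smallest power of two not less than $\max\{(\sigma^2/T)^{1/(2\beta+d)},(B/T)^{1/d}\}$. Then Algorithm 2 reads at most $T$ examples and satisfies*
$$\mathbb E\,\mathcal E(\hat g)-\mathcal E(f_\rho)\le2\,\mathbb E\|\hat g-f_\rho\|_\rho^2\le C\Big(\frac{\sigma^2}{T}\Big)^{\frac{2\beta}{2\beta+d}}+CT^{-\frac{2\beta}{d}} .$$

We now describe the competing methods. A *stable method of order $q$* starts from $g_1=0$ and makes updates
$$g_{t+1}=g_t-\sum_i\big(\langle g_t,\xi_{t,i}\rangle_G-b_{t,i}\big)\xi_{t,i},\qquad \sum_i\|\xi_{t,i}\|_G^2\le1 . \tag{2.6}$$
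Each $(\xi_{t,i},b_{t,i})$ is a linear combination of at most $q$ of the vectors $(G_{x_j},y_j)$. The examples and coefficients may depend arbitrarily on the sample, and examples may be reused. The output is any convex combination of the iterates.

Pointwise stochastic, mini-batch and full gradient descent with $\gamma_t\sup_xG(x,x)\le1$ are stable of order one. Algorithm 1 is stable of order two. The following lower bound is proved in Section 4.5.

**Theorem 3.** *Let Assumption 1 hold, let $0<\beta\le s$, and let $q$ be an integer with $1\le q<s+1$. For every $N\ge1$ there is a distribution satisfying Assumption 2, with uniform inputs and no noise, on which every stable method of order $q$ with at most $N$ updates has*
$$\mathcal E(\hat g)-\mathcal E(f_\rho)\ge cN^{-\frac{\beta}{s-q+1}}$$
*for every sample. For OPERA (2.2) with $\gamma_t\kappa^2\le1$, the bound holds with $q=1$.*

Together with (2.1), this shows that Theorem 1 is optimal among stable pairwise methods with $T$ updates, apart from its logarithm. It also shows that the order of a stable method must grow with $s$ if $T$ updates are to achieve (2.1).

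Both upper bounds rest on one observation, proved in Section 4.2. For an integer $m\ge1$, define the local error
$$\mathcal D_r(e)=\sum_v\min_{P\in\mathcal P_m}\int(e-P)^2\varphi_v\,d\rho_{\mathcal X}\le\|e\|_\rho^2 .$$
Close pairs control only this quantity, and their large steps may create a large global error. That global error is nevertheless cheap to remove in the RKHS norm.

**Proposition 4.** *Let Assumptions 1 and 2 hold and let $1\le m\le s$. For each scale $r$ and each $e\in L^2(\rho_{\mathcal X})$, there are $\bar e\in\mathcal H_G$ and $P\in\mathcal P_m$ such that*
$$\|e-\bar e\|_\rho^2\le\mathcal D_r(e),\qquad \|\bar e-P\|_G^2\le Cr^{-2s}\mathcal D_r(e),\qquad \|\bar e\|_G^2\le Cr^{-2s}\mathcal D_r(e)+C\|e\|_\rho^2 .$$

The constant in the first inequality is exactly one. This allows us to pass through an unbounded number of scales without losing in the rate.

## 3. Related work and discussion

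**Online pairwise learning.** The bounds in [1,2] hold with high probability for general pairwise kernels and input distributions. Ours hold in expectation under Assumptions 1 and 2. For the noisy problem with $f_\rho\in\mathcal H_G$, both of our algorithms give $T^{-2s/(2s+d)}$, which is faster than $T^{-1/2}$. Buffered algorithms [6] and the algorithm of Yang et al. [7], which pairs consecutive examples, reduce the cost of OPERA. They choose partners without regard to location. Local pairs appear in gradient learning [8], where the aim is to estimate derivatives.

**Pointwise gradient descent.** For fixed noise, the results of Dieuleveut and Bach [3] give the minimax rate in one pass when $\beta>\nu$. For $\beta<\nu$, Pillaud-Vivien, Rudi and Bach [4] reach it with about $T^{2s/(2\beta+d)}$ updates, hence polynomially many passes. Berthier, Bach and Gaillard [5] determine noiseless rates, which are slower than those of interpolation. The case $q=1$ of Theorem 3 expresses these known limitations. Its proof starts from the norm bound of [1, Lemma 1].

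The table compares worst-case performance with $T$ updates.

| Method | Noiseless error | Minimax for fixed $\sigma>0$ |
|---|---|---|
| OPERA; stable pointwise methods | at least $T^{-\beta/s}$ | only if $\beta\ge\nu$ |
| Algorithm 1, $\nu\le1$ | $(\log T/T)^{2\beta/d}$ | all $\beta\le s$ |
| Algorithm 1, $\nu>1$ | $T^{-\beta/(s-1)}$ | exactly when $\beta\ge\nu-1$ |
| Algorithm 2 | $T^{-2\beta/d}$ | all $\beta\le s$ |

Momentum also improves one-pass rates [9–11] and is not covered by Theorem 3. To our knowledge, its existing guarantees reach neither all $\beta>0$ nor the interpolation rate.

Local polynomial estimators can of course achieve minimax rates. Our concern, as in [3–5], is gradient descent in a prescribed RKHS. One reason to regard the kernel as prescribed is that it may come from a network architecture. On the sphere, for example, the ReLU neural tangent kernel has the same RKHS as the Laplace kernel [12].

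**Cost.** Both algorithms need $O(T^2)$ kernel evaluations and arithmetic operations, as does one pass of pointwise kernel gradient descent. For Algorithm 2, each $\xi$ is a combination of $G_x$ and the boundedly many components of $\sum_j\mathbf p_v(x_j)G_{x_j}$. Each example occurs in $O(1)$ of these functions. Their Gram matrix therefore costs $O(T^2)$, after which an update costs $O(T)$.

**Sources of the ideas.** Differences have been used to precondition kernel matrices [13,14], and Sobolev losses to accelerate gradient descent [15,16]. Removing oscillatory errors first and smooth errors afterwards is the multigrid principle [17]. Proposition 4 uses the partition of unity construction of [18]. Lemma 5 combines the comparison with past iterates in [19] with steps that decay to zero at the horizon, as in [20]. Lemma 6 follows the covariance method of [21].

The new step is to draw partners according to the same partition of unity that is used for smoothing. The sampling rule and the approximation argument then fit together with constant one.

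## 4. Proofs

We use standard facts about Sobolev spaces on a cube [22,23]: the extension theorem, the interpolation and Poincaré inequalities, and the bound $Cl^{-s/d}$ for the $l$th singular value of the embedding $H^s\to L^2$.

### 4.1. Error of a single stage

In this subsection $\gamma_t=\gamma((n+1-t)/n)^p$ for $1\le t\le n$, with $p=2s/d>1$. Put $\gamma_{n+1}=\gamma_n$ and $S_j=\sum_{t=j}^{n+1}\gamma_t$. Then $S_1\ge c\gamma n$. For $j\le n$ and $i=n+1-j$,
$$S_{j+1}=\gamma n^{-p}\Big(1+\sum_{l=1}^{i-1}l^p\Big)\ge c\,i\,\gamma_j . \tag{4.1}$$

**Lemma 5.** *Let $(A_t,b_t)$ be i.i.d., where $A_t$ is a linear map from $\mathcal H_G$ to a Euclidean space, $\|A_t\|\le R$ and $\mathbb E|b_t|^2<\infty$. Put $F(g)=\mathbb E|A_1g-b_1|^2$. Let $g_1$ be fixed and*
$$g_{t+1}=g_t-\gamma_tA_t^*(A_tg_t-b_t).$$
*If $\gamma R^2\le1/2$, then for every $u\in\mathcal H_G$,*
$$\mathbb EF(g_{n+1})\le(1+C\gamma R^2)F(u)+\frac{C\|u-g_1\|_G^2}{\gamma n}.$$

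**Proof.** Expanding the square and using $2\langle z,z-z'\rangle\ge|z|^2-|z'|^2$ gives
$$\|g_{t+1}-u\|_G^2\le\|g_t-u\|_G^2-\gamma_t(1-\gamma_tR^2)|A_tg_t-b_t|^2+\gamma_t|A_tu-b_t|^2 . \tag{4.2}$$
For the analysis, make one additional step with size $\gamma_{n+1}$. Put $F_t=\mathbb EF(g_t)$ and
$$U_j=\sum_{t=j}^{n+1}\gamma_t(1-\gamma_tR^2)F_t .$$
Sum (4.2) over $t\ge1$ and take expectations. Do the same over $t\ge j$ with $g_j$ in place of $u$. This yields
$$U_1\le S_1F(u)+\|u-g_1\|_G^2,\qquad U_j\le S_jF_j .$$
Inserting $F_j\ge U_j/S_j$ into $U_{j+1}=U_j-\gamma_j(1-\gamma_jR^2)F_j$, we obtain
$$\frac{U_{j+1}}{S_{j+1}}\le\frac{U_j}{S_j}\Big(1+\frac{\gamma_j^2R^2}{S_{j+1}}\Big).$$
By (4.1), $\sum_{j\le n}\gamma_j^2/S_{j+1}\le C\gamma n^{-p}\sum_{i\le n}i^{p-1}\le C\gamma$. Hence
$$(1-\gamma_{n+1}R^2)F_{n+1}=\frac{U_{n+1}}{S_{n+1}}\le e^{C\gamma R^2}\frac{U_1}{S_1},$$
and the claim follows. □

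**Lemma 6.** *Let $(\xi_t,\varepsilon_t)\in\mathcal H_G\times\mathbb R$ be i.i.d., with $\|\xi_t\|_G\le R$, $\mathbb E[\varepsilon_t\mid\xi_t]=0$ and $\mathbb E[\varepsilon_t^2\mid\xi_t]\le\tau^2$. Suppose that $\gamma R^2\le1$ and that $L=\mathbb E\,\xi_t\otimes\xi_t$ has eigenvalues $\lambda_l\le Cl^{-p}$. If $w_1=0$ and $w_{t+1}=w_t-\gamma_t(\langle w_t,\xi_t\rangle_G-\varepsilon_t)\xi_t$, then*
$$\mathbb E\langle Lw_{n+1},w_{n+1}\rangle_G\le C\tau^2(\gamma n)^{1/p}/n .$$

**Proof.** Put $\Gamma_t=\mathbb E\,w_t\otimes w_t$ and $\Xi=\xi_t\otimes\xi_t$. Since the noise is centered,
$$\Gamma_{t+1}\preceq\mathbb E[(I-\gamma_t\Xi)\Gamma_t(I-\gamma_t\Xi)]+\gamma_t^2\tau^2L .$$
We have $(I-\gamma_t\Xi)^2\preceq I-\gamma_t\Xi$, so induction gives $\Gamma_t\preceq\gamma\tau^2I$. Consequently $\mathbb E[\Xi\Gamma_t\Xi]\preceq\tau^2L$, and
$$\Gamma_{t+1}\preceq(I-\gamma_tL)\Gamma_t(I-\gamma_tL)+2\gamma_t^2\tau^2L .$$
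Iterating and using $\lambda_l\gamma_{n+1}\le1$, we get
$$\operatorname{tr}(L\Gamma_{n+1})\le C\tau^2\sum_{t=1}^n\gamma_t^2\sum_l\lambda_l^2e^{-2\lambda_lS_{t+1}} .$$
The inner sum is at most $\sum_l\min\{Cl^{-2p},S_{t+1}^{-2}\}\le CS_{t+1}^{1/p-2}$. By (4.1),
$$\sum_{t=1}^n\gamma_t^2S_{t+1}^{1/p-2}\le\frac{C\gamma^{1/p}}n\sum_{i=1}^ni^{1/p-1}\le\frac{C(\gamma n)^{1/p}}n .\qquad\square$$

### 4.2. Passing from one scale to the next

**Lemma 7.** *(a) For $0<h\le1$ there is $u_0\in\mathcal H_G$ with $\|u_0-f_\rho\|_\rho^2+h^{2s}\|u_0\|_G^2\le Ch^{2\beta}$.*

*(b) Let $1\le m\le s$. For each $g\in\mathcal H_G$ and each tag $v$ at scale $r$, there is $P\in\mathcal P_m$ such that $|g-P|^2\le C\omega_m(r)\|g\|_G^2$ on the support of $\varphi_v$ in $\mathcal X$, where*
$$\omega_m(r)=\begin{cases}r^{2\nu},&\nu<m,\\ r^{2m}\log(e/r),&\nu=m,\\ r^{2m},&\nu>m.\end{cases}$$

**Proof.** Extend the functions to $\mathbb R^d$. For (a), restrict the Fourier transform of $f_\rho$ to $|\zeta|\le1/h$ and use Plancherel's theorem.

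For (b), let $P$ be the Taylor polynomial at $v$ of the part of $g$ with frequencies $|\zeta|\le1/r$. Fourier inversion and the Cauchy–Schwarz inequality bound $|g-P|^2$ on the support of $\varphi_v$ by
$$C\|g\|_{H^s}^2\int\min\{1,r|\zeta|\}^{2m}(1+|\zeta|^2)^{-s}\,d\zeta\le C\omega_m(r)\|g\|_{H^s}^2 .\qquad\square$$

**Proof of Proposition 4.** Let $P_v$ attain the minimum in the definition of $\mathcal D_r(e)$, and put $\bar e=\sum_v\varphi_vP_v$. Jensen's inequality gives
$$(e-\bar e)^2\le\sum_v\varphi_v(e-P_v)^2,$$
which proves the first claim.

Let $Q$ be a cube of the grid, of side $r$. Only its vertices $v$ have $\varphi_v\ne0$ on $Q$. Put
$$\mathcal D_Q=\sum_v\int_Q(e-P_v)^2\varphi_v\,d\rho_{\mathcal X},$$
so that $\sum_Q\mathcal D_Q=\mathcal D_r(e)$. For two vertices $v,v'$ of $Q$, the lower bound on the density gives
$$\int_Q(P_v-P_{v'})^2\varphi_v\varphi_{v'}\,dx\le C\mathcal D_Q .$$
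After rescaling to the unit cube, $\varphi_v\varphi_{v'}$ is one of finitely many weights, each positive in the interior. Equivalence of norms on $\mathcal P_m$ therefore shows that, for every multi-index $\mu$,
$$\|\partial^\mu(P_v-P_{v'})\|_{L^2(Q)}^2\le Cr^{-2|\mu|}\mathcal D_Q .$$
On $Q$ we have $\bar e=P_{v'}+\sum_v\varphi_v(P_v-P_{v'})$, and derivatives of order at least $m$ annihilate $P_{v'}$. By the Leibniz rule and summation over $Q$,
$$\|\partial^\mu\bar e\|_{L^2(\mathcal X)}^2\le Cr^{-2|\mu|}\mathcal D_r(e),\qquad m\le|\mu|\le\lceil s\rceil .$$

The Poincaré inequality provides $P\in\mathcal P_m$ with $\|\bar e-P\|_{H^m}^2\le Cr^{-2m}\mathcal D_r(e)$. Since $m\le\lfloor s\rfloor$, it follows that $\|\bar e-P\|_{H^l}^2\le Cr^{-2l}\mathcal D_r(e)$ for $l=\lfloor s\rfloor$ and $l=\lceil s\rceil$. Interpolation proves the second claim. The third follows from the first two and
$$\|P\|_G\le C\|P\|_\rho\le C\big(\|e\|_\rho+\|e-\bar e\|_\rho+\|\bar e-P\|_\rho\big).\qquad\square$$

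### 4.3. Proof of Theorem 1

Let $g^{(k)}$ be the iterate at the end of stage $k$, with $g^{(-1)}=0$, and put $e_k=g^{(k)}-f_\rho$. For large $T$, the choices of $h$ in both theorems satisfy $1/T\le h\le1$, so $T\delta_k\ge T^{2/3}$. Thus
$$n_k\asymp T\delta_k,\qquad \frac1{\bar\gamma_kn_k}\asymp\delta_kr_k^{2s},\qquad r_k^{-d}\le\delta_k^3h^{-d},\qquad \frac{\sigma^2}{Th^d}\le h^{2\beta}. \tag{4.3}$$
In this proof $m=1$.

*Step 1: independent pairs.* Consider an ideal run in which the anchors of each stage are extended to an infinite i.i.d. sequence. The anchors with tag $v$ then form an i.i.d. sequence from the conditional law given $v$, independently for different tags. Hence the pairs within a stage are i.i.d. Each is obtained by drawing $v$ with probability $\pi_v$ and then two conditionally independent examples. In particular,
$$\mathbb E\big(e(x)-e(\tilde x)\big)^2=2\mathcal D_{r_k}(e)\quad\text{for every fixed }e. \tag{4.4}$$

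The actual run agrees with the ideal run unless, for some $k$ and $v$, the demand $X\sim\mathrm{Bin}(n_k,\pi_v)$ exceeds the independent supply $Y\sim\mathrm{Bin}(3n_k,\pi_v)$. We have
$$\mathbb P(X>Y)\le\mathbb E\,2^{X-Y}\le e^{-n_k\pi_v/2}\le e^{-cTh^d}\le T^{-cB}.$$
There are at most $CT$ choices of $(k,v)$, and the output $0$ has excess error at most $C$. For large $B$, early stopping therefore contributes at most $CT^{-2\beta/d}\le Ch^{2\beta}$ to the expected error. It remains to analyze the ideal run.

*Step 2: stability.* By Lemma 7(b), every pair in stage $k$ satisfies $\|G_x-G_{\tilde x}\|_G^2\le R_k^2:=C\omega_1(r_k)$. The function $\omega_1(r)r^{-2s}$ equals $r^{-d}$, $r^{-d}\log(e/r)$ or $r^{2-2s}$, according as $\nu<1$, $\nu=1$ or $\nu>1$. In each case it is at most $CT$ at $r=h$, and it at least halves when $r$ doubles. Thus
$$\bar\gamma_kR_k^2\le C\eta\,2^{-k}\delta_k^{-2}=C\eta\delta_k .$$
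Fix $\eta$ so that this is at most $\delta_k/2$.

*Step 3: one stage.* Condition on the earlier stages. By linearity, $g^{(k)}=g^\circ+w$. Here $g^\circ$ is obtained from $g^{(k-1)}$ with the noiseless labels $f_\rho(x)$, and $w$ is obtained from $0$ with the labels $y-f_\rho(x)$. Given all inputs and tags, $w$ is centered. Since $\mathcal D_{r_k}$ is a quadratic form,
$$\mathbb E\mathcal D_{r_k}(e_k)=\mathbb E\mathcal D_{r_k}(g^\circ-f_\rho)+\mathbb E\mathcal D_{r_k}(w).$$

For the second term, apply Lemma 6 with $\xi=G_x-G_{\tilde x}$ and $\tau^2=2\sigma^2$. Its eigenvalue condition holds uniformly in $k$, because $\langle Lg,g\rangle_G=2\mathcal D_{r_k}(g)\le C\|g\|_{L^2}^2$. By (4.3),
$$\mathbb E\mathcal D_{r_k}(w)\le\frac{C\sigma^2}{T\delta_k^2r_k^d}\le C\delta_kh^{2\beta}.$$

For the first term, apply Lemma 5, where $F(g)=2\mathcal D_{r_k}(g-f_\rho)$ by (4.4). For every $u$ determined by the earlier stages, we obtain
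$$\mathbb E\mathcal D_{r_k}(e_k)\le(1+C\delta_k)\mathcal D_{r_k}(u-f_\rho)+C\delta_kr_k^{2s}\|u-g^{(k-1)}\|_G^2+C\delta_kh^{2\beta}. \tag{4.5}$$

*Step 4: induction over scales.* Let $a_k$ be the unconditional expectation of $\mathcal D_{r_k}(e_k)$. Taking $u=u_0$ from Lemma 7(a) gives $a_0\le Ch^{2\beta}$.

For $k\ge1$, apply Proposition 4 to $e_{k-1}$ at scale $r_{k-1}=r_k/2$, and take $u=g^{(k-1)}-(\bar e-P)$. Since $P$ is constant,
$$\mathcal D_{r_k}(u-f_\rho)\le\|e_{k-1}-\bar e\|_\rho^2\le\mathcal D_{r_{k-1}}(e_{k-1}).$$
Also $r_k^{2s}\|u-g^{(k-1)}\|_G^2\le C\mathcal D_{r_{k-1}}(e_{k-1})$. Hence (4.5) gives
$$a_k\le(1+C\delta_k)a_{k-1}+C\delta_kh^{2\beta}.$$
Since $\sum_k\delta_k<5$, we conclude that $a_J\le Ch^{2\beta}$.

Finally, Proposition 4 at scale $r_J=1$ provides a constant $P$ with $\|e_J-P\|_\rho^2\le C\mathcal D_1(e_J)$. The expected excess error is therefore at most $Ch^{2\beta}$. Substituting the value of $h$ proves the theorem. □

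### 4.4. Proof of Theorem 2

By Markov's inequality, the unconditioned Poisson counts sum to at most $T/2$ with probability at least $1/2$. At the cost of a factor two, we may therefore analyze unconditioned counts on an infinite stream.

Now $m=\lfloor s\rfloor$, and Assumption 1 gives $m>\nu$. Fix a stage $k$, condition on the earlier stages, and write $r=r_k$. Let $I_v$ be the indicator that $v$ is good. Put
$$V_v(e)=\min_{P\in\mathcal P_m}\int(e-P)^2\varphi_v\,d\rho_{\mathcal X}+r^{2s}\int e^2\varphi_v\,d\rho_{\mathcal X},$$
and let $\mathcal V_r(e)=\sum_vV_v(e)=\mathcal D_r(e)+r^{2s}\|e\|_\rho^2$.

The sets of anchors with different tags are independent, and $N_v$ is Poisson with mean
$$\Lambda_v=T\delta_k\pi_v/20\ge cTh^d/\delta_k . \tag{4.6}$$
Apply Hoeffding's inequality to the entries of $M_v$ given $N_v$, and average over $N_v$. This gives
$$\mathbb P(I_v=0)\le Ce^{-c_1\Lambda_v}$$
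for a constant $c_1>0$. Choose $B\ge1$ so that this probability is at most $1/2$, and set $\theta=\min\{1/20,c_1/40\}$.

*Step 1: the good tags.* Given the anchors, the steps are i.i.d. and have the form of Lemma 5. An executed step uses the map $g\mapsto(\langle g,\xi\rangle_G,\,r^sg(x))$ and the target $(b,r^sy)$. In a skipped step both are zero. By (2.4) and Lemma 7(b), we may take $R^2=Cr^{2\nu}$. For small $\eta$, (4.3) then gives
$$\bar\gamma_kR^2\le\frac{\delta_k}{2Th^d}. \tag{4.7}$$

For $e=g-f_\rho$ and a good tag $v$, define
$$\hat P_v=\sum_j\alpha_j(\cdot)\big(e(x_j)-\varepsilon_j\big)\in\mathcal P_m,\qquad \varepsilon_j=y_j-f_\rho(x_j).$$
Since $\sum_j\alpha_j=1$, the residual is $\langle g,\xi\rangle_G-b=e(x)-\hat P_v(x)-(y-f_\rho(x))$. The function $F$ of Lemma 5 is thus given by
$$3F(g)=\Sigma+\sum_vI_v\int\big[(e-\hat P_v)^2+r^{2s}e^2\big]\varphi_v\,d\rho_{\mathcal X},$$
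where $0\le\Sigma\le2\sigma^2$ does not depend on $g$. For every $g$, however it depends on the anchors,
$$3F(g)-\Sigma\ge\sum_vI_vV_v(g-f_\rho). \tag{4.8}$$

Next take $g=u$ determined by the earlier stages. Let $P_v$ be the projection of $e=u-f_\rho$ onto $\mathcal P_m$ in $L^2(\varphi_v\rho_{\mathcal X})$. For good $v$,
$$\hat P_v-P_v=\mathbf p_v^\top M_v^{-1}\frac1{N_v}\sum_j\mathbf p_v(x_j)\big(e(x_j)-P_v(x_j)-\varepsilon_j\big).$$
Given $N_v$, the summands are i.i.d. and centered. Bound $\|M_v^{-1}\|$ by $1/c_0$, then replace $I_v$ by $\mathbf 1_{\{N_v\ge1\}}$, and use $\mathbb E[\mathbf 1_{\{N_v\ge1\}}/N_v]\le2/\Lambda_v$. This yields
$$\mathbb E\Big[I_v\int(\hat P_v-P_v)^2\varphi_v\,d\rho_{\mathcal X}\Big]\le\frac C{\Lambda_v}\Big(\int e^2\varphi_v\,d\rho_{\mathcal X}+\sigma^2\pi_v\Big).$$
By the Pythagorean theorem, (4.6) and (4.3),
$$\mathbb E[3F(u)-\Sigma]\le(1+r^{2s}+C\delta_k)\|u-f_\rho\|_\rho^2+C\delta_kh^{2\beta}.$$

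Apply Lemma 5 given the anchors, subtract $\Sigma$, and average over the anchors. By (4.7), the remaining multiple of $\Sigma$ is at most $C\delta_kh^{2\beta}$. With $\delta_k'=\delta_k+r_k^{2s}$, inequality (4.8) gives
$$\mathbb E\sum_vI_vV_v(e_k)\le(1+C\delta_k')\|u-f_\rho\|_\rho^2+C\delta_kr^{2s}\|u-g^{(k-1)}\|_G^2+C\delta_kh^{2\beta}. \tag{4.9}$$

*Step 2: the remaining tags.* Fix $v$ and condition on the anchors with other tags. On the event $I_v=0$, the law of a step does not depend on the anchors with tag $v$. Call this law $\mathbb Q$, and let $Z$ be the expectation of $V_v(e_k)$ when the $n_k$ steps are drawn from $\mathbb Q$.

On the event $I_v=1$, the law of a step is obtained from $\mathbb Q$ by moving mass $\pi_v/3$ away from the skipped step. That step has mass at least $2/3$ under $\mathbb Q$. The new law therefore dominates $(1-\pi_v/2)\mathbb Q\ge e^{-\pi_v}\mathbb Q$. As $V_v\ge0$, the conditional expectation of $V_v(e_k)$ on this event is at least $e^{-n_k\pi_v}Z$.

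The variable $I_v$ is independent of the other anchors, and $n_k\pi_v\le20\theta\Lambda_v\le c_1\Lambda_v/2$. It follows that
$$\mathbb E[(1-I_v)V_v(e_k)]\le\frac{\mathbb P(I_v=0)}{\mathbb P(I_v=1)}\,e^{n_k\pi_v}\,\mathbb E[I_vV_v(e_k)]\le Ce^{-c_1\Lambda_v/2}\,\mathbb E[I_vV_v(e_k)].$$
By (4.6), $e^{-c_1\Lambda_v/2}\le C\delta_k$. After enlarging $C$, inequality (4.9) therefore holds with $\mathbb E\mathcal V_r(e_k)$ on its left side.

*Step 3: induction over scales.* Let $a_k$ be the unconditional expectation of $\mathcal V_{r_k}(e_k)$. Lemma 7(a) gives $a_0\le Ch^{2\beta}$.

For $k\ge1$, apply Proposition 4 to $e_{k-1}$ at scale $r_{k-1}$, and take $u=g^{(k-1)}-\bar e$. The first and third inequalities of the proposition give
$$a_k\le(1+C\delta_k')a_{k-1}+C\delta_kh^{2\beta}.$$
Since $\sum_{k\le J}\delta_k'<7$ and $r_J=1$, we obtain $\mathbb E\|e_J\|_\rho^2\le a_J\le Ch^{2\beta}$. □

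### 4.5. Proof of Theorem 3

Fix a nonzero $\psi\in C_c^\infty((0,1)^d)$. For large $M$, put
$$u(x)=M^{-1}\partial_1\big(\psi(x)\sin(Mx^{(1)})\big).$$
Then $\int u=0$, $\|u\|_{L^2}\asymp1$ and $\|u\|_{C^{q-1}}\le CM^{q-1}$. Since the Fourier transform of $\psi$ decays rapidly, also $\|u\|_{H^t(\mathbb R^d)}\le CM^t$ for $t=\beta$ and $t=-s$. Take uniform inputs and $y=f(x)$, where $f=c_2M^{-\beta}u$ and the constant $c_2$ ensures $\|f\|_{H^\beta}\le1$.

We use Kergin interpolation in the form given in [24]. For any $x_1,\dots,x_q\in\mathcal X$, the polynomial
$$P(x)=\sum_{j=0}^{q-1}\int_{\Delta_j}D^jf\Big(\sum_{i=1}^{j+1}\lambda_ix_i\Big)[x-x_1,\dots,x-x_j]\,d\lambda$$
agrees with $f$ at these points. Here $\Delta_j$ is the standard $j$-simplex with uniform measure of mass $1/j!$. The formula shows that $\|P\|_G\le C\|f\|_{C^{q-1}}$, uniformly in the points.

For each term of (2.6), let $P$ interpolate $f$ at the inputs which that term involves. Then
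$$|b_{t,i}|=|\langle P,\xi_{t,i}\rangle_G|\le CM^{q-1-\beta}\|\xi_{t,i}\|_G .$$
Inequality (4.2) is deterministic. Apply it with $A_tg=(\langle g,\xi_{t,i}\rangle_G)_i$, with $\gamma_t=R=1$, and with zero as the comparison function:
$$\|g_{t+1}\|_G^2\le\|g_t\|_G^2+\sum_ib_{t,i}^2\le\|g_t\|_G^2+CM^{2(q-1-\beta)} .$$
OPERA has the form (2.6) with $\xi_{t,j}=(\gamma_t/(t-1))^{1/2}(G_{x_t}-G_{x_j})$. For it, $\sum_jb_{t,j}^2\le4\kappa^{-2}\|f\|_\infty^2$, so the same estimate holds with $q=1$.

Thus $\|\hat g\|_G\le C\sqrt N\,M^{q-1-\beta}$. Duality between $H^s$ and $H^{-s}$ gives
$$\int(f-\hat g)u\,dx\ge M^{-\beta}\big(c-C\sqrt N\,M^{q-1-s}\big).$$
Choose $M=(C'N)^{1/(2(s-q+1))}$ with $C'$ large. The right side is then at least $cM^{-\beta}/2$. Since $\int u=0$, the Cauchy–Schwarz inequality yields
$$\min_b\|f-\hat g-b\|_{L^2}^2\ge c'M^{-2\beta},$$
which is the claim. □

For completeness we recall the proof of (2.1). Take uniform inputs and Gaussian noise of variance $\sigma^2$. Let $f_\rho$ be a signed sum of $M^d$ disjoint smooth bumps with mean zero, width $1/M$ and height $cM^{-\beta}$. If $M^d\ge2T$, a given bump receives no sample with probability at least $1/2$. If $TM^{-2\beta-d}\le\sigma^2$, changing its sign changes the law of the sample by a bounded Kullback–Leibler divergence. In either case, Assouad's lemma [25] bounds the worst-case risk below by a constant times $M^{-2\beta}$. The smallest integer $M$ satisfying one of the two conditions gives (2.1).

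## 5. Conclusion

Under Assumptions 1 and 2, pairwise updates can outperform pointwise updates on the same regression problem. With $T$ stable updates, pointwise methods and OPERA are limited to $T^{-\beta/s}$. Choosing partners by location moves this limit to $T^{-\beta/(s-1)}$, and for $s\le d/2+1$ only the statistical limit remains, up to a logarithm. Several partners give the minimax rate for every $s$.

We have not removed the logarithm for a single partner. It also remains open whether a comparable pairing rule works for arbitrary input distributions, or for convex pairwise losses other than least squares.
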